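\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Diag}{\mathrm{Diag}}

\title{Beyond the cube root: An $O(n^{2/7+\varepsilon})$-approximation for sparse PCA
via ternary semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a positive semidefinite quadratic form over vectors in
$\{0,\pm1\}^n$ with at most $k$ nonzero entries. The ratio version of this problem is
equivalent, up to a logarithmic factor, to sparse principal component analysis (PCA).
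To our knowledge, the best worst-case approximation ratio known for sparse PCA is
$n^{1/3}$, due to Chan, Papailiopoulos and Rubinstein (2016). For every fixed
$\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio
$O(n^{2/7+\varepsilon})$ for sparse PCA and for both ternary problems. The guarantee holds
for every positive semidefinite input and every $k$.

The algorithm rounds a lifted ternary semidefinite program. Its analysis uses higher-order
pair inequalities to show that either a conditional marginal reveals a good support, or
the moment tensors of the solution are small. We also show that the basic ternary
relaxation, with its usual cuts, has gap $\Omega(n^{1/3}/\log n)$. For arbitrary matrices,
we approximate the largest spectral norm of a $k\times k$ submatrix within
$O(n^{7/22+\varepsilon})$.
\end{abstract}

\section{Introduction}

A variable in $\{0,\pm1\}$ records two decisions: whether a coordinate is selected, and
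which sign it receives. De Meijer, Piccialli, Sotirov and Sudoso~\cite{MPSS} developed a
semidefinite programming (SDP) framework for the ternary quadratic problem (TQP), including
a variant with a ratio objective; see also~\cite{DurSotirov}. Among their most useful cuts
are the \emph{pair inequalities} $|X_{ij}|\le X_{ii}$, which bound a signed moment by the
probability that a coordinate is selected. Their evidence for the strength of the approach
is computational. In this work, we show that the same principle, applied to higher moments,
leads to a new worst-case guarantee.

Let $Q$ be a positive semidefinite (PSD) matrix of order $n$, and let $1\le k\le n$.
We consider the following three problems:
\begin{align}
\nu_k&:=\max\left\{x^\top Qx \,:\, x\in\{0,\pm1\}^n,\ x^\top x\le k\right\},\label{card}\\
\rho_k&:=\max\left\{\frac{x^\top Qx}{x^\top x} \,:\, x\in\{0,\pm1\}^n,\
   1\le x^\top x\le k\right\},\label{ratio}\\
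\lambda_k&:=\max\left\{x^\top Qx \,:\, x\in\R^n,\ x^\top x=1,\
   |\mathrm{supp}(x)|\le k\right\}.\label{spca}
\end{align}
The first two are cardinality-constrained cases of the TQP and of its ratio variant. The
third is sparse principal component analysis (PCA). All three are nonconvex, since a convex
form is maximized. Without the cardinality constraint, ternary ratio problems were studied
in~\cite{BCMV}, where a polylogarithmic approximation is given for PSD matrices.

Sparse PCA has been approached by SDP since~\cite{AGJL}; recent relaxations appear
in~\cite{CifuentesLi,Hou}. Chan, Papailiopoulos and Rubinstein~\cite{CPR} showed that the
better of two thresholding algorithms has ratio $\min\{\sqrt k,n/k\}\le n^{1/3}$. They also
ruled out a constant ratio under the Small-Set Expansion hypothesis. We know of no later
polynomial-time algorithm with a smaller exponent for all inputs. Stronger guarantees have
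been obtained from higher-order relaxations when the input is random or a perturbation of a
random matrix~\cite{DHPT,OKNS}.

\subsection*{Main results and outline}

Define
\[
\psi(n,k):=\min\left\{\sqrt k,\ \frac nk,\ (nk)^{1/6}\right\}.
\]
Since $\psi(n,k)^7\le (n/k)\cdot nk=n^2$, we have $\psi(n,k)\le n^{2/7}$ for all $k$. Our
main result is the following.

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$, each of the problems \eqref{card}, \eqref{ratio} and
\eqref{spca} with a rational PSD matrix $Q$ admits a deterministic polynomial-time
algorithm with approximation ratio
\[
O\big(n^{\varepsilon}\,\psi(n,k)\big)=O\big(n^{2/7+\varepsilon}\big).
\]
\end{theorem}

The running time is $n^{O(1/\varepsilon)}$ times a polynomial in the input length. The ratio
improves on~\cite{CPR} by a polynomial factor whenever $k=n^{\beta}$ with $1/2<\beta<5/7$.
We do not prove that the exponent $2/7$ is optimal. The sum-of-squares lower bounds for
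random covariance matrices in~\cite{PR} suggest that it cannot be reduced below $1/4$.

The idea of the proof is as follows. Write $Q=U^\top U$, view a solution of a lifted
relaxation as a distribution over ternary vectors $x$, and let $v=Ux$. Conditioning on a few
coordinates being nonzero gives a fractional support, which is easy to round. If none of
these roundings is good, then higher-order pair inequalities force the moment tensors of $v$
to have small Frobenius norm. On the other hand, a large objective value forces $v$ to have
heavy tails along the columns of $U$. Its fourth moment tensor then correlates with a fixed
tensor of small norm. Comparing the two estimates bounds the objective value.

The relaxation combines the constructions of Sherali and Adams~\cite{SA} and
Lasserre~\cite{Lasserre}. Conditioning on a few selected coordinates goes back to work on
the densest $k$-subgraph problem~\cite{BCCFV}. Barak, Kelner and Steurer~\cite{BKS} combined
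conditioning with fourth moments to find analytically sparse vectors in subspaces, and
Hopkins and Tiegel~\cite{HT} obtained improved worst-case ratios for the related $2\to q$
norms. The new ingredients here are the tensor inequality in Lemma~\ref{lem:tensor} and its
use in Theorem~\ref{thm:round}.

Section~\ref{sec:sparse} relates ternary vectors to sparse eigenvalues.
Section~\ref{sec:sdp} shows that the basic ternary relaxation does not beat the exponent
$1/3$, and introduces the lifted relaxation. We analyze the latter in
Section~\ref{sec:moments} and present the algorithm in Section~\ref{sec:alg}.
Section~\ref{sec:variants} treats problem~\eqref{card} and matrices that are not PSD.

\subsection*{Notation}

We write $[n]:=\{1,\dots,n\}$ and $h:=\sum_{i=1}^n 1/i\le 1+\ln n$. The unit vectors and the
all-ones vector are $\mathbf e_i$ and $\mathbf 1$. The submatrix of $M$ with rows in $R$ and
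columns in $S$ is $M_{R,S}$, and $M_S:=M_{S,S}$. The Euclidean norm of a vector and the
spectral norm of a matrix are both written $\|\cdot\|$. Thus
$\lambda_k=\max_{|S|\le k}\|Q_S\|$. For matrices and tensors, $\langle\cdot,\cdot\rangle$ is
the entrywise inner product and $\|\cdot\|_F$ the associated norm. We assume
$Q\ne\mathbf 0$ and fix a factorization $Q=U^\top U$, where $U\in\R^{n\times n}$ has columns
$u_1,\dots,u_n$.

\section{Sparse eigenvalues and ternary vectors}\label{sec:sparse}

In this section, we describe how a fractional support is rounded, and we compare
\eqref{ratio} with~\eqref{spca}. Let
\[
\Delta_k:=\{\pi\in[0,1]^n : \mathbf 1^\top\pi\le k\},\qquad
G(\pi):=\sum_{j=1}^n\pi_j u_ju_j^\top .
\]
For $\pi\in\Delta_k$, take a leading unit eigenvector $z$ of $G(\pi)$, and let $S_k(\pi)$
consist of $k$ indices $j$ with the largest values of $(u_j^\top z)^2$. This rounding loses
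nothing.

\begin{lemma}\label{lem:threshold}
For $\pi\in\Delta_k$, with $z$ as above and $S=S_k(\pi)$, we have
\[
\|Q_S\|\ \ge\ \sum_{j\in S}(u_j^\top z)^2\ \ge\ \|G(\pi)\|.
\]
\end{lemma}
\begin{proof}
The first inequality follows from $\|Q_S\|=\|\sum_{j\in S}u_ju_j^\top\|$. The indicator
vector of $S$ maximizes $\pi'\mapsto\sum_j\pi'_j(u_j^\top z)^2$ over $\Delta_k$, and the
value of this function at $\pi$ is $\|G(\pi)\|$.
\end{proof}

We call $\mathbf e_1,\dots,\mathbf e_n$ and $\frac kn\mathbf 1$ the \emph{elementary points}
of $\Delta_k$. Rounding only these points recovers the guarantee of~\cite{CPR}.

\begin{lemma}\label{lem:elementary}
Suppose that $\tau\ge\|Q_{S_k(\pi)}\|$ for every elementary point $\pi$ of $\Delta_k$. Then:
\begin{itemize}
\item[(a)] $\|u_i\|^2\le\tau$ for all $i\in[n]$, and $\|Q\|=\|UU^\top\|\le n\tau/k$;
\item[(b)] in each row of $Q$, the $k$ largest squared entries sum to at most $\tau^2$, and
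each remaining squared entry is at most $\tau^2/k$;
\item[(c)] $\lambda_k\le\tau\min\{\sqrt k,\,n/k\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:threshold} at the elementary points. For (b), assume
$u_i\ne\mathbf 0$ and take $\pi=\mathbf e_i$. Then $z=\pm u_i/\|u_i\|$, so $S=S_k(\pi)$
indexes the $k$ largest squared entries of row $i$. By Lemma~\ref{lem:threshold},
$\sum_{j\in S}Q_{ij}^2\le\tau\|u_i\|^2\le\tau^2$. No remaining squared entry exceeds the
average of these $k$ numbers. Finally, (b) shows that each row of a principal submatrix of
order at most $k$ has $\ell_1$-norm at most $\sqrt k\,\tau$. Together with
$\lambda_k\le\|Q\|$, this gives~(c).
\end{proof}

The next standard observation shows that restricting to ternary vectors costs only a
logarithmic factor.

\begin{lemma}\label{lem:ternary}
Every nonempty $S\subseteq[n]$ contains the support of a nonzero ternary vector $x$ with
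$x^\top Qx/x^\top x\ge\|Q_S\|/h$. Consequently, $\lambda_k/h\le\rho_k\le\lambda_k$.
\end{lemma}
\begin{proof}
Let $z$ be a leading unit eigenvector of $\sum_{j\in S}u_ju_j^\top$, and let
$a_1\ge a_2\ge\cdots$ be the numbers $|u_j^\top z|$, $j\in S$. Choose $m$ to maximize
$ma_m^2$. Then $\|Q_S\|=\sum_i a_i^2\le h\,ma_m^2$. On the $m$ indices corresponding to
$a_1,\dots,a_m$, choose $x_j\in\{\pm1\}$ with $x_ju_j^\top z\ge0$, and set $x_j=0$ elsewhere.
We obtain $x^\top Qx\ge(z^\top Ux)^2\ge m^2a_m^2\ge m\|Q_S\|/h$.
\end{proof}

\section{SDP relaxations and valid inequalities}\label{sec:sdp}

\subsection{The basic relaxation}

The basic ternary relaxation from~\cite{MPSS}, adapted to~\eqref{card}, reads
\begin{equation}\label{basic}
\begin{aligned}
\max\ \ &\langle Q,X\rangle\\
\text{s.t.}\ \ &\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq\mathbf 0,\qquad
  \pm x\le\diag(X)\le\mathbf 1,\\
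&\tr(X)\le k,\qquad \sum_{j=1}^n|X_{ij}|\le kX_{ii}\quad \forall i\in[n].
\end{aligned}
\end{equation}
The last line expresses the cardinality bound. One can add the pair, generalized triangle,
reformulation linearization technique (RLT) and split inequalities discussed in~\cite{MPSS}:
\begin{align}
|X_{ij}|&\le X_{ii} && i\ne j,\label{pair}\\
\sum_{i,j\in S,\ i<j}a_ia_jX_{ij}&\ge-\tfrac12(|S|-1)
   && |S|\ge3\text{ odd},\ a\in\{\pm1\}^S,\label{odd}\\
1+ax_i+bx_j+abX_{ij}&\ge0 && i\ne j,\ a,b\in\{\pm1\},\label{rlt}\\
a^\top Xa-(2b+1)a^\top x+b(b+1)&\ge0 && a\in\mathbb Z^n,\ b\in\mathbb Z.\label{split}
\end{align}
These cuts do not suffice to improve the exponent $1/3$. The example below follows the
approach of~\cite{KNV}, where a multiple of a random covariance matrix serves as the SDP
solution.

\begin{proposition}\label{prop:gap}
For every sufficiently large $n$, there are a PSD matrix $Q$ and $k\in[n]$ such that the
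value of \eqref{basic} with \eqref{pair}--\eqref{split} is
$\Omega(n^{1/3}/\log n)\cdot\nu_k$.
\end{proposition}
\begin{proof}
Let $k=\lceil4n^{2/3}\rceil$, $d=\lceil k\ln n\rceil$ and $Q=B^\top B$, where the entries of
$B\in\R^{d\times n}$ are independent and uniform on $\{\pm d^{-1/2}\}$. By Hoeffding's
inequality, an off-diagonal entry of $Q$ exceeds $3/\sqrt k$ in absolute value with
probability at most $2n^{-9/2}$. Similarly, $\Pr(a^\top Bb>4)\le e^{-8d}$ for fixed unit
vectors $a,b$.

The unit spheres of $\R^d$ and $\R^k$ have $\frac14$-nets of sizes at most $9^d$ and $9^k$.
The norm of a $d\times k$ matrix is at most twice the maximum of its bilinear form on these
nets. Hence $\Pr(\lambda_k>64)\le n^k9^{d+k}e^{-8d}=o(1)$. We may therefore fix $Q$ with
$\nu_k\le64k$ and $|Q_{ij}|\le3/\sqrt k$ for all $i\ne j$.

Take $x=\mathbf 0$ and $X=\frac knQ$. Since $Q_{ii}=1$ and $1+3n/\sqrt k\le k$, this point is
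feasible for~\eqref{basic}. It clearly satisfies \eqref{pair}, \eqref{rlt} and
\eqref{split}. As $X\succeq\mathbf 0$ and $k/n\le2/3$, the left-hand side of \eqref{odd} is
at least $-|S|k/(2n)\ge-|S|/3\ge-(|S|-1)/2$. Finally, $Q$ has trace $n$ and rank at most $d$,
so $\langle Q,X\rangle=\frac kn\|Q\|_F^2\ge kn/d$.
\end{proof}

\subsection{The lifted relaxation}

Let $\mathcal P_t$ be the linear span of the functions on $\{0,\pm1\}^n$ that depend on at
most $t$ coordinates. It contains all polynomials of degree at most $t$. The monomials in at
most $t$ variables with exponents in $\{1,2\}$ form a basis. For $J\subseteq[n]$, the
function
\[
w_J:=\prod_{j\in J}x_j^2
\]
indicates that $J\subseteq\mathrm{supp}(x)$. Fix an integer $q\ge2$. The variable of our
relaxation is a linear functional $L:\mathcal P_{2q}\to\R$ with $L(1)=1$:
\begin{subequations}\label{lift}
\begin{align}
\max\ \ &L(x^\top Qx)\notag\\
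\text{s.t.}\ \ &L(f^2)\ge0 &&\forall f\in\mathcal P_q,\label{lift:psd}\\
&L(f)\ge0 &&\forall f\ge0\text{ depending on at most $2q$ coordinates},\label{lift:local}\\
&\sum_{j=1}^nL(w_{J\cup\{j\}})\le kL(w_J) &&\forall J\subseteq[n],\ |J|\le2q-1.
\label{lift:card}
\end{align}
\end{subequations}
Evaluation at a feasible point of \eqref{card} satisfies these constraints. It suffices to
impose \eqref{lift:local} on the indicator functions of partial assignments, so \eqref{lift}
is an SDP of size $n^{O(q)}$.

If $g$ is a monomial whose variables are indexed by $J$, then $w_J\pm g\ge0$. Thus
\eqref{lift:local} implies the \emph{lifted pair inequalities}
\begin{equation}\label{liftedpair}
|L(g)|\le L(w_J)\qquad\text{for }|J|\le2q.
\end{equation}
For $|J|\le2q-1$, it also implies $0\le L(w_{J\cup\{j\}})\le L(w_J)$. If, in addition,
$L(w_J)>0$, we define the \emph{conditional marginal} $\pi^J$ by
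\[
\pi^J_j:=\frac{L(w_{J\cup\{j\}})}{L(w_J)}\qquad j\in[n].
\]
By \eqref{lift:card}, every conditional marginal lies in $\Delta_k$.

\begin{lemma}\label{lem:solve}
Let $q$ be fixed, $k>2q$, and $Q$ rational. A rational feasible solution of \eqref{lift} with
$L(x^\top Qx)\ge\nu_k/2$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The feasible set is bounded by \eqref{liftedpair} and $L(w_J)\le1$. Let $L_0$ be the
expectation when the coordinates are independent and take each of the values $\pm1$ with
probability $1/(2n)$. This distribution has full support, so \eqref{lift:psd} and
\eqref{lift:local} are strict for $f\ne0$. The left-hand side of \eqref{lift:card} is at
most $(|J|+1)L_0(w_J)<kL_0(w_J)$.

Thus $L_0$ is a strictly feasible rational point of polynomial encoding length. The
ellipsoid method~\cite{GLS} then finds, in time polynomial in the input length and
$\log(1/\delta)$, a point that is feasible and optimal up to $\delta$. A convex combination
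with a small weight on $L_0$ is exactly feasible. Since $\nu_k\ge\max_iQ_{ii}>0$,
polynomially many bits of accuracy suffice.
\end{proof}

\section{Moment tensors of the lifted relaxation}\label{sec:moments}

In this section, we bound the value of \eqref{lift} in terms of the supports obtained by
rounding. Throughout, $L$ is feasible for \eqref{lift} and $\tau$ is a number such that
\begin{equation}\label{tau}
\tau\ge\|Q_{S_k(\pi)}\|\quad\text{for every elementary point and every conditional marginal
$\pi$.}
\end{equation}
Note that $\tau>0$ by Lemma~\ref{lem:elementary}(a). We apply $L$ entrywise to
tensor-valued functions, and we set
\[
v:=Ux=\sum_{j=1}^nx_ju_j,\qquad\text{so that}\qquad x^\top Qx=\|v\|^2 .
\]

The following inequality is the key to the analysis. It says that the moment tensors of $v$
are no larger than those of a single vector of squared length $\tau k$, even if
$L(\|v\|^2)$ is much larger than $\tau k$.

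\begin{lemma}\label{lem:tensor}
For $0\le t\le2q$, we have $\|L(v^{\otimes t})\|_F\le(\tau k)^{t/2}$.
\end{lemma}
\begin{proof}
We prove by induction on $t$ that
\begin{equation}\label{induction}
\|L(g\,v^{\otimes t})\|_F\le L(w_J)\,(\tau k)^{t/2}
\end{equation}
for every monomial $g$ whose variables are indexed by a set $J$ with $|J|+t\le2q$. The lemma
is the case $g=1$. For $t=0$, \eqref{induction} is the lifted pair
inequality~\eqref{liftedpair}.

Let $t\ge1$. Expanding the first factor gives
\[
L(g\,v^{\otimes t})=\sum_{j=1}^nu_j\otimes b_j,\qquad
b_j:=L\big(gx_j\,v^{\otimes(t-1)}\big).
\]
The variables of $gx_j$ are indexed by $J\cup\{j\}$. By the induction hypothesis,
\[
\|b_j\|_F\le L(w_{J\cup\{j\}})\,(\tau k)^{(t-1)/2}.
\]
If $L(w_J)=0$, all $b_j$ vanish and we are done. Otherwise, let $\pi=\pi^J$ and
$c=L(w_J)(\tau k)^{(t-1)/2}$, so that $\|b_j\|_F\le c\pi_j$.

Let $B$ be the matrix whose $j$th row lists the entries of $b_j/\sqrt{\pi_j}$, with a zero
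row if $\pi_j=0$. Then $\|B\|_F^2\le c^2\sum_j\pi_j\le c^2k$. The tensor
$\sum_ju_j\otimes b_j$ has the same entries as the matrix $U\Diag(\pi)^{1/2}B$. By
Lemma~\ref{lem:threshold} and~\eqref{tau},
\[
\|U\Diag(\pi)^{1/2}B\|_F^2\le\|G(\pi)\|\,\|B\|_F^2\le\tau kc^2,
\]
which is \eqref{induction}.
\end{proof}

Next, we record two consequences of the semidefinite constraint. Both are versions of
H\"older's inequality.

\begin{lemma}\label{lem:holder}
For all linear forms $\ell_1,\dots,\ell_n$ in $x$, we have
\[
\Big(\sum_{j=1}^nL(x_j\ell_j)\Big)^4\le k^3\sum_{j=1}^nL(\ell_j^4).
\]
\end{lemma}
\begin{proof}
By \eqref{lift:psd}, the bilinear form $\sum_jL(f_jg_j)$ on $n$-tuples from $\mathcal P_2$
is PSD, so it satisfies the Cauchy--Schwarz inequality. We have $x_j^3=x_j$, and
$\sum_jL(x_j^2)\le k$ by \eqref{lift:card} with $J=\emptyset$. Writing
$x_j\ell_j=x_j\cdot x_j^2\ell_j$, we obtain
\[
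\Big(\sum_jL(x_j\ell_j)\Big)^2\le k\sum_jL(x_j^2\ell_j^2),\qquad
\Big(\sum_jL(x_j^2\ell_j^2)\Big)^2\le k\sum_jL(\ell_j^4).
\]
Combining the two inequalities proves the claim.
\end{proof}

\begin{lemma}\label{lem:logconvex}
Let $y$ be a vector of linear forms in $x$, and let $m_t:=\|L(y^{\otimes t})\|_F^2$. If
$m_2>0$, then
\[
m_4\le m_2\left(\frac{m_{2q}}{m_2}\right)^{1/(q-1)} .
\]
\end{lemma}
\begin{proof}
Fix $s$ with $2\le s\le q-1$. List the entries of $y^{\otimes(s-1)}$ and $y^{\otimes(s+1)}$
in vectors $f$ and $g$. By \eqref{lift:psd}, there are matrices $A$ and $B$ such that
\[
\begin{pmatrix}L(ff^\top)&L(fg^\top)\\L(gf^\top)&L(gg^\top)\end{pmatrix}
=\begin{pmatrix}A^\top A&A^\top B\\B^\top A&B^\top B\end{pmatrix}.
\]
It follows that
\[
m_{2s}=\|A^\top B\|_F^2=\langle AA^\top,BB^\top\rangle
\le\|A^\top A\|_F\|B^\top B\|_F=\sqrt{m_{2s-2}\,m_{2s+2}} .
\]
We may assume $m_4>0$. Then $m_2,m_4,\dots,m_{2q}$ are positive and their successive
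quotients are nondecreasing. Therefore $(m_4/m_2)^{q-1}\le m_{2q}/m_2$.
\end{proof}

The last ingredient bounds the tensor against which the fourth moments are tested.

\begin{lemma}\label{lem:test}
Assume $k\ge\sqrt n$. Let $P$ be an orthogonal projector of rank $r$, and define
\[
T_P:=\sum_{j=1}^nPu_j\otimes Pu_j\otimes u_j\otimes u_j .
\]
Then $\|T_P\|_F^2\le2\tau^4n\min\{1,r/k\}$.
\end{lemma}
\begin{proof}
We have $\|T_P\|_F^2=\sum_{i,j}Q_{ij}^2(u_i^\top Pu_j)^2$. Fix $i$, and let $S$ index the
$k$ largest squared entries of row $i$ of $Q$. By Lemma~\ref{lem:elementary}(a) and~(b),
\begin{align*}
\sum_{j\in S}Q_{ij}^2(u_i^\top Pu_j)^2
 &\le\tau\|Pu_i\|^2\sum_{j\in S}Q_{ij}^2\le\tau^3\|Pu_i\|^2,\\
\sum_{j\notin S}Q_{ij}^2(u_i^\top Pu_j)^2
 &\le\frac{\tau^2}{k}\,\|U^\top Pu_i\|^2\le\frac{n}{k^2}\,\tau^3\|Pu_i\|^2 .
\end{align*}
Since $n\le k^2$, this gives $\|T_P\|_F^2\le2\tau^3\sum_i\|Pu_i\|^2$. The last sum is at
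most $n\tau$. It also equals $\tr(PUU^\top)$, which is at most $rn\tau/k$.
\end{proof}

We can now prove the rounding theorem.

\begin{theorem}\label{thm:round}
Let $Q$ be PSD, $q\ge2$ and $\sqrt n\le k\le n$. Let $L$ be feasible for \eqref{lift}, and
let $\tau$ satisfy~\eqref{tau}. Then
\[
\frac{L(x^\top Qx)}{\tau k}\ \le\
\min\left\{(2nk^2)^{1/8},\ \ h\,(2nk)^{1/6}\,n^{\frac1{6(q-1)}}\right\}.
\]
\end{theorem}
\begin{proof}
Let $Z:=L(x^\top Qx)$. We may assume $Z>0$.

For the first bound, apply Lemma~\ref{lem:holder} with $\ell_j=u_j^\top v$. Since
$\sum_jx_j\ell_j=\|v\|^2$, we get
$Z^4\le k^3\langle T_{\mathbf I},L(v^{\otimes4})\rangle$. The Cauchy--Schwarz inequality and
Lemmas~\ref{lem:tensor} and~\ref{lem:test} give
\[
Z^8\le k^6\cdot2\tau^4n\cdot(\tau k)^4=2nk^2(\tau k)^8 .
\]

For the second bound, we first pass to a part of $v$ that is isotropic on a subspace. The
matrix $C:=L(vv^\top)$ is PSD and has trace $Z$. Let $\sigma_1\ge\dots\ge\sigma_n$ be its
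eigenvalues, with orthonormal eigenvectors $z_1,\dots,z_n$. Choose $r$ to maximize
$r\sigma_r$, and put $W:=r\sigma_r$. Since $\sigma_i\le W/i$ for all $i$, we have
\begin{equation}\label{ZW}
Z\le hW .
\end{equation}
If $W\le\tau k$, the bound follows. We therefore assume $W>\tau k$.

Define
\[
P:=\sum_{i=1}^rz_iz_i^\top,\qquad
H:=\sum_{i=1}^r\sqrt{\sigma_r/\sigma_i}\;z_iz_i^\top,\qquad y:=Hv,
\]
and let $m_t:=\|L(y^{\otimes t})\|_F^2$. We have $L(yy^\top)=\sigma_rP$, so $m_2=W^2/r$.
Since $\|H\|\le1$, Lemma~\ref{lem:tensor} gives $m_{2q}\le(\tau k)^{2q}$. By
Lemma~\ref{lem:logconvex},
\begin{equation}\label{upper}
m_4\le\frac{W^2}{r}\,(\tau k)^2\left(\frac{r(\tau k)^2}{W^2}\right)^{1/(q-1)}
\le\frac{W^2}{r}\,(\tau k)^2\,n^{1/(q-1)} .
\end{equation}

To bound $m_4$ from below, take $\ell_j=u_j^\top y$. Then
\[
\sum_{j=1}^nL(x_j\ell_j)=L(v^\top Hv)=\tr(HC)=\sum_{i=1}^r\sqrt{\sigma_r\sigma_i}\ge W .
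\]
Since $Py=y$, we also have $\sum_j\ell_j^4=\langle T_P,y^{\otimes4}\rangle$.
Lemmas~\ref{lem:holder} and~\ref{lem:test} now yield
\begin{equation}\label{lower}
W^8\le k^6\,\langle T_P,L(y^{\otimes4})\rangle^2\le k^6\cdot\frac{2\tau^4nr}{k}\cdot m_4 .
\end{equation}
When \eqref{upper} is substituted into \eqref{lower}, the rank $r$ cancels, and we obtain
\[
W^6\le(\tau k)^6\cdot2nk\cdot n^{1/(q-1)} .
\]
Together with \eqref{ZW}, this proves the second bound.
\end{proof}

\section{SDP-based approximation algorithm}\label{sec:alg}

We now turn Theorem~\ref{thm:round} into an algorithm. The support size of an optimal
solution of \eqref{ratio} is unknown, so Algorithm~\ref{alg} tries all possibilities.

\begin{algorithm}[ht]
\caption{Conditional rounding for sparse PCA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} a PSD matrix $Q$, integers $k\in[n]$ and $q\ge2$
\STATE $\mathcal C\gets\emptyset$
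\FOR{$m=1$ to $k$}
  \STATE add $S_m(\pi)$ to $\mathcal C$ for every elementary point $\pi$ of $\Delta_m$
  \IF{$m\ge\sqrt n$ and $m>2q$}
    \STATE compute $L$ as in Lemma~\ref{lem:solve}, with cardinality bound $m$
    \STATE add $S_m(\pi^J)$ to $\mathcal C$ for every $J$ with $|J|\le2q-1$ and $L(w_J)>0$
  \ENDIF
\ENDFOR
\STATE \textbf{return} a set $S\in\mathcal C$ maximizing $\|Q_S\|$, and a leading
eigenvector of $Q_S$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main} for \eqref{ratio} and \eqref{spca}]
Take $q=1+\lceil1/(3\varepsilon)\rceil$, and let $\tau=\|Q_S\|$ for the returned set $S$.
The iteration $m=k$ and Lemma~\ref{lem:elementary}(c) give
$\lambda_k\le\tau\min\{\sqrt k,n/k\}$.

Let $m\le k$ be the support size of an optimal solution of \eqref{ratio}. Then
$\rho_k\le\lambda_m$ and $m\rho_k\le\nu_m$. Suppose first that $m<\sqrt n$ or $m\le2q$. The
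former condition implies $\sqrt m\le(nm)^{1/6}$. In either case,
Lemma~\ref{lem:elementary}(c) gives
\[
\rho_k\le\sqrt m\,\tau\le\sqrt{2q}\,(nk)^{1/6}\tau .
\]
Otherwise, iteration $m$ computes $L$ with $L(x^\top Qx)\ge m\rho_k/2$, and $\tau$ satisfies
\eqref{tau} for the cardinality bound $m$. Theorem~\ref{thm:round} gives
\[
\rho_k\le2h\,(2nk)^{1/6}n^{\varepsilon/2}\,\tau .
\]
As $\lambda_k\le h\rho_k$, we conclude that
$\lambda_k=O(h^2n^{\varepsilon/2}\psi(n,k))\,\tau$. This proves the guarantee
for~\eqref{spca}. Applying Lemma~\ref{lem:ternary} to $S$ proves it for~\eqref{ratio}, at the
cost of another factor $h$.

The algorithm solves at most $n$ SDPs of size $n^{O(q)}$ and rounds $n^{O(q)}$ points. It
remains to address the eigenvector computations, all of which concern matrices of the form
$G(\pi)$, or equivalently $Q_S$. For $\pi=\mathbf e_i$, the eigenvector is known. In all
other cases, the proofs need only a vector whose Rayleigh quotient is at least half the
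largest eigenvalue. Using such vectors changes the ratios by a constant factor.

Suppose $G(\pi)\ne\mathbf 0$, and let $z$ be a leading unit eigenvector. We have
\[
\sum_i\pi_i(u_i^\top z)^2=\|G(\pi)\|\ge\frac{\tr\,G(\pi)}n=\frac1n\sum_i\pi_i\|u_i\|^2 .
\]
Hence some $u_i\ne\mathbf 0$ satisfies $(u_i^\top z)^2\ge\|u_i\|^2/n$. Running
$s=O(\log n)$ power iterations from each column therefore finds a suitable vector. Since
$G(\pi)^su_i=U(\Diag(\pi)Q)^s\mathbf e_i$, all required comparisons can be made in rational
arithmetic, without computing $U$. The solution of \eqref{spca} is output as a rational
vector before normalization.
\end{proof}

\begin{remark}
The lowest level $q=2$ already improves the exponent $1/3$. With the first bound of
Theorem~\ref{thm:round}, the same proof gives the ratio
$O(h\min\{n/k,(nk^2)^{1/8}\})=O(n^{3/10}\log n)$ for sparse PCA.
\end{remark}

\section{Variants of the problem}\label{sec:variants}

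\subsection{The cardinality-constrained TQP}

A good solution of \eqref{ratio} may have a small support, and thus a small value
in~\eqref{card}. We resolve this by collecting several solutions with disjoint supports.

\begin{proof}[Proof of Theorem~\ref{thm:main} for \eqref{card}]
Run the algorithm for \eqref{ratio} with parameter $\varepsilon/2$, and let
$\alpha=O(n^{\varepsilon/2}\psi(n,k))$ be its guarantee. This guarantee also holds on every
principal submatrix of $Q$, because $\psi(n',\min\{k,n'\})\le\psi(n,k)$ for $n'\le n$.

For $i=1,2,\dots$, let $x^i$ be the solution found on the coordinates outside
$N_1\cup\dots\cup N_{i-1}$, and let $N_i$ be its support. Put $n_i:=|N_1|+\dots+|N_i|$, and
stop at the first index $s$ with $n_s\ge k$. Then $n_s<2k$. Define
$V:=\sum_{i=1}^s(x^i)^\top Qx^i$.

Choose the signs in $\bar x=\sum_{i<s}\pm x^i$ one at a time so that each new cross term is
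nonnegative. Then $\bar x^\top Q\bar x\ge\sum_{i<s}(x^i)^\top Qx^i$. Both $\bar x$ and $x^s$
are feasible for \eqref{card}. We return the better one, whose value is at least $V/2$.

We now bound $\nu_k$ in terms of $V$. Let $y$ be feasible for \eqref{card} and vanish on
$N_1\cup\dots\cup N_{i-1}$, where $i\le s$. Unless it is zero, $y$ is a candidate in every
round $l\le i$. Hence $|N_l|\,y^\top Qy\le\alpha\,(y^\top y)\,(x^l)^\top Qx^l$. Summing over
$l\le i$ gives
\begin{equation}\label{peel}
y^\top Qy\le\alpha V\,\frac{y^\top y}{n_i}.
\end{equation}

Let $i_1:=1$, and let $i_{g+1}$ be the smallest $i\le s$ with $n_i>2n_{i_g}$, for as long as
such an index exists. This defines $i_1<\dots<i_p$ with $p\le1+\log_2(2k)$. Write an optimal
solution of \eqref{card} as $y^1+\dots+y^p$. Here $y^g$, for $g<p$, is its restriction to the
union of the sets $N_i$ with $i_g\le i<i_{g+1}$, and $y^p$ is the remainder.

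Each $y^g$ has at most $2n_{i_g}$ nonzero entries. For $g=p$, this follows from
$k\le n_s\le2n_{i_p}$. By \eqref{peel}, $\|Uy^g\|^2\le2\alpha V$ for every $g$. The triangle
inequality gives $\nu_k\le2\alpha p^2V$, so the approximation ratio is at most
$4\alpha p^2=O(n^\varepsilon\psi(n,k))$.
\end{proof}

\subsection{Sparse norms of arbitrary matrices}

Without positive semidefiniteness, we still obtain an exponent below $1/3$ for the sparse
spectral norm
\[
\eta_k(M):=\max\{\|M_{R,S}\| : |R|\le k,\ |S|\le k\}.
\]

\begin{theorem}\label{thm:general}
For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that,
given a rational $n\times n$ matrix $M$ and $k\in[n]$, finds a submatrix attaining
$\eta_k(M)$ within a factor $O(n^{7/22+\varepsilon})$. For symmetric $M$, the same ratio can
be achieved for $\max_{|S|\le k}\|M_S\|$.
\end{theorem}
\begin{proof}
Suppose $k\le n^{7/11}$. An optimal submatrix has a column of norm at least
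$\eta_k(M)/\sqrt k$. Keeping the $k$ largest entries, in absolute value, of the best column
therefore gives ratio $\sqrt k\le n^{7/22}$.

Suppose $k>n^{7/11}$. The matrix $Q=M^\top M$ satisfies $\lambda_k\ge\eta_k(M)^2$.
Theorem~\ref{thm:main} provides a unit vector $x$ with a support $S$ of size at most $k$ and
\[
\eta_k(M)^2=O\big(n^\varepsilon(nk)^{1/6}\big)\,\|Mx\|^2 .
\]
Let $R$ index the $k$ largest entries of $Mx$ in absolute value. Then
$\|M_{R,S}\|^2\ge\frac kn\|Mx\|^2$. The squared ratio is thus
$O(n^{7/6+\varepsilon}k^{-5/6})=O(n^{7/11+\varepsilon})$.

For symmetric $M$, the case $k=1$ is trivial. For $k\ge2$, run the algorithm with
$k'=\lfloor k/2\rfloor$ and return $R\cup S$. A $k\times k$ submatrix splits into at most
$3\times3$ blocks with at most $k'$ rows and columns each. Hence
$\eta_k(M)\le3\eta_{k'}(M)$, and the claim follows from $\|M_{R\cup S}\|\ge\|M_{R,S}\|$.
\end{proof}

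\begin{remark}
For $M=B^\top B-\mathbf I$, the quantity $\max_{|S|\le k}\|M_S\|$ is the restricted isometry
constant of $B$ of order $k$. Note that Theorem~\ref{thm:general} concerns the largest
\emph{absolute} value of an indefinite form on sparse unit vectors. It gives no guarantee
for the one-sided maximum.
\end{remark}

\end{document}
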